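# Sign patterns and their usage to prove local stability of angle rigid planar formations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Cao and Li showed that a planar formation grown from a triangle is locally exponentially stabilized when every agent moves along the bisectors of its controlled angles. In their theorem, each added agent controls two adjacent signed angles in $(0,\pi)$, and in the desired formation its middle neighbor is strictly the nearest of its three. We give a short proof of this theorem. The error matrix is block triangular, and the stability of each block can be read from signs alone. One Lyapunov estimate for the whole team then gives both convergence and collision avoidance from small initial angle errors. The proof allows small, exponentially decaying disturbances and needs no separate lower bound on the initial distances.

*Index Terms:* angle rigidity, formation control, sign pattern, exponential stability.

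## I. Introduction

A mobile robot can measure the angle between two neighbors without knowing their distances and without sharing a coordinate frame with them. For three robots, Basiri, Bishop and Jensfelt [3] showed that such measurements suffice to reach a prescribed triangular shape. Chen, Cao and Li [1] introduced angle rigidity for signed angles and applied bisector control to teams of any size. Their main result [1, Theorem 8] is local exponential convergence for formations grown from a triangle by adding agents with two adjacent angles each, under an inequality on the desired distances. A journal version appeared as [2]. Our theorem numbers and comparisons refer to [1].

The proof in [1] first excludes collinearity and collision in the triangle and proves that the triangle converges. It then expands the closed-loop angle dynamics of the fourth agent and bounds a trigonometric determinant term by term. A second Lyapunov function, a further collision estimate and an induction over the agents complete the argument.

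Different from [1], we do not multiply out the error matrix. The block of an added agent is the product of a matrix of gradients and a matrix of bisectors. In a suitable frame, the first factor and the transpose of the second both have the sign pattern
$$
\begin{bmatrix}+&-\\+&+\end{bmatrix},
$$
which makes the trace and the determinant of the product positive. For the triangle, we use only that moving one vertex inward decreases the other two angles. All agents are then handled by one estimate, with no separate collision analysis and no induction on the dynamics. No result of [1] is assumed.

Several ingredients come from earlier work. The triangle's error dynamics are studied in [3] and [1], and the trace–determinant test is also used in [1]. Applying Gershgorin's theorem to matrices with zero row or column sums is familiar from consensus theory [4]. The two-circle construction in Lemma 3 is classical three-point resection, which also underlies the vertex additions of [1]. Passing from a stable error matrix to a trajectory of finite length is a standard technique. Theran, Zelazo, Dewar and Schulze [5] develop it in general for distance constraints, including acyclic extensions of stable formations. Our contribution is the sign argument and the short proof it permits.

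Section II sets up the formation and its error dynamics. Section III proves three short lemmas and the main theorem.

## II. Angularity and its error dynamics

### A. Angularity

Consider $N\ge3$ agents with positions $p_i\in\mathbb R^2$, stacked in $p\in\mathbb R^{2N}$. Put $l_{ij}=\|p_j-p_i\|$ and $z_{ij}=(p_j-p_i)/l_{ij}$. Let $x^\perp$ denote $x$ rotated counterclockwise by $\pi/2$. When $l_{ij},l_{ik}>0$, the *signed angle* $\alpha_{jik}\in[0,2\pi)$ is the counterclockwise angle from $z_{ij}$ to $z_{ik}$.

The angle set $\mathcal A$ consists of the following groups of triplets, in this order:

- the triangle's triplets $(2,1,3)$, $(3,2,1)$, $(1,3,2)$;
- for each $i=4,\dots,N$, the triplets $(j_1,i,j_2)$ and $(j_2,i,j_3)$, where $j_1,j_2,j_3<i$ are distinct and depend on $i$.

The agents, the set $\mathcal A$ and a desired configuration $p^*$ form the desired *angularity*. A star marks a value at $p^*$. A *copy* of $p^*$ is its image under translation, rotation and positive scaling. Only the shape of $p^*$ matters, so we take $l_{12}^*=1$. The following assumptions are those of the setting in [1].

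**Assumption 1.** The points $p_i^*$ are distinct, and $\alpha_{jik}^*\in(0,\pi)$ for all $(j,i,k)\in\mathcal A$.

**Assumption 2.** For every $i\ge4$, $l_{ij_1}^*>l_{ij_2}^*$ and $l_{ij_3}^*>l_{ij_2}^*$.

Clockwise arrangements are included by exchanging the labels $1$ and $2$, or the roles of $j_1$ and $j_3$. No genericity is required.

### B. Control law

Let $e_{jik}=\alpha_{jik}-\alpha_{jik}^*$, and stack these errors in $e=e(p)\in\mathbb R^{2N-3}$. We write $e_1,e_2,e_3$ for the triangle's errors. The agents obey
$$
\dot p_i=u_i+w_i(t),\qquad u_i=-\sum_{(j,i,k)\in\mathcal A}e_{jik}\,(z_{ij}+z_{ik}).\tag{1}
$$
For $w=0$ this is the closed loop of [1]. The disturbance $w$ lets us also treat a triangle that is steered by other means. Our trajectories will keep all controlled angles in $(0,\pi)$, where $\alpha_{jik}=\arccos(z_{ij}^Tz_{ik})$.

### C. Angle rigidity matrix

Let $B(p)=\partial e/\partial p$ be the angle rigidity matrix. The bearing $z_{ij}$ turns at the rate $(z_{ij}^\perp)^T(\dot p_j-\dot p_i)/l_{ij}$, so the rows of $B$ are given by
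$$
\dot\alpha_{jik}=\frac{(z_{ik}^\perp)^T(\dot p_k-\dot p_i)}{l_{ik}}-\frac{(z_{ij}^\perp)^T(\dot p_j-\dot p_i)}{l_{ij}}.\tag{2}
$$
Let $Z(p)$ be the matrix whose column $(j,i,k)$ contains $z_{ij}+z_{ik}$ in the two rows of agent $i$ and zeros elsewhere. Near $p^*$, (1) gives
$$
\dot p=-Ze+w,\qquad \dot e=-He+Bw,\qquad H:=BZ.\tag{3}
$$
An entry of $H$ is thus the rate of change of one angle when an agent moves along one of its bisectors.

Moving an agent $i\ge4$ changes no angle in an earlier group. Hence **$H$ is block lower triangular**. Denote its diagonal blocks at $p^*$ by $H_\triangle\in\mathbb R^{3\times3}$ and $H_4,\dots,H_N\in\mathbb R^{2\times2}$. We call a matrix *positive stable* if all its eigenvalues have positive real part.

## III. Stabilization of multi-agent planar formations

### A. The triangle of agents 1 to 3

Near $p^*$ we have $e_1+e_2+e_3=0$. Adding the same constant to all nine entries of the first block therefore does not change (3).

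**Lemma 1.** *Under Assumption 1, $H_\triangle+c\mathbf 1\mathbf 1^T$ is positive stable for some $c>0$, where $\mathbf 1=[1,1,1]^T$.*

*Proof.* Moving a vertex inward along its bisector decreases the other two angles. Indeed, by (2), the off-diagonal entries in the first row of $H_\triangle$ are
$$
-(z_{12}^\perp)^Tz_{23}/l_{12}\qquad\text{and}\qquad (z_{13}^\perp)^Tz_{32}/l_{13}.
$$
Both are negative because the triangle is counterclockwise, and the other rows follow by cyclic symmetry. Each column sums to zero because the angle sum is constant.

Take $c>0$ so small that the off-diagonal entries stay negative after $c$ is added. Each diagonal entry then exceeds by $3c$ the sum of the absolute values of the other entries in its column. By Gershgorin's theorem, every eigenvalue lies in a disc centered at a diagonal entry with that sum as radius. Its real part is therefore at least $3c$. ∎

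### B. The added agents 4 to N

For $i\ge4$, evaluate at $p^*$ the matrix $G_i$ whose rows are the gradients of $\alpha_{j_1ij_2}$ and $\alpha_{j_2ij_3}$ with respect to $p_i$, and the matrix
$$
Z_i=[\,z_{ij_1}+z_{ij_2},\ \ z_{ij_2}+z_{ij_3}\,].
$$
Then $H_i=G_iZ_i$.

**Lemma 2.** *Under Assumptions 1 and 2, $G_i$ is invertible and $H_i$ is positive stable.*

*Proof.* Write $a=\alpha^*_{j_1ij_2}$, $b=\alpha^*_{j_2ij_3}$ and $d_m=l^*_{ij_m}$. Rotating the frame does not change $H_i$, so we may take
$$
z_{ij_1}=[\cos a,-\sin a]^T,\qquad z_{ij_2}=[1,0]^T,\qquad z_{ij_3}=[\cos b,\sin b]^T.
$$
By (2),
$$
G_i=\begin{bmatrix}\dfrac{\sin a}{d_1}&\dfrac{\cos a}{d_1}-\dfrac1{d_2}\\[3mm] \dfrac{\sin b}{d_3}&\dfrac1{d_2}-\dfrac{\cos b}{d_3}\end{bmatrix},\qquad
Z_i^T=\begin{bmatrix}1+\cos a&-\sin a\\ 1+\cos b&\sin b\end{bmatrix}.\tag{4}
$$
Since $a,b\in(0,\pi)$ and $d_1,d_3>d_2$, both matrices have the sign pattern $\left[\begin{smallmatrix}+&-\\+&+\end{smallmatrix}\right]$.

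Every matrix with this pattern has positive determinant, so $\det G_i>0$ and $\det H_i>0$. The trace of $G_iZ_i$ is the sum of the products of corresponding entries of $G_i$ and $Z_i^T$, so it is positive too. A real $2\times2$ matrix with positive trace and determinant is positive stable. ∎

The next lemma converts small angle errors into small position errors.

**Lemma 3.** *Under Assumptions 1 and 2, if a sequence of configurations satisfies $p_1=p_1^*$, $p_2=p_2^*$ and $e(p)\to0$, then $p\to p^*$. In particular, every configuration with $e(p)=0$ is a copy of $p^*$.*

*Proof.* Eventually all controlled angles lie in $(0,\pi)$. The point $p_3$ is the intersection of two lines through $p_1^*$ and $p_2^*$ whose directions converge to the desired, nonparallel ones. Hence $p_3\to p_3^*$.

Let $i\ge4$, and suppose that all earlier points converge to their desired positions. By the inscribed angle theorem, the circle through $p_j,p_i,p_k$ has center
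$$
\tfrac12(p_j+p_k)+\tfrac12\cot(\alpha_{jik})\,(p_k-p_j)^\perp .
$$
So the centers of the two circles given by agent $i$'s triplets converge to their values at $p^*$. These two limits are distinct. Otherwise the circles at $p^*$ would coincide, and sliding $p_i$ along them would preserve both angles, contradicting the invertibility of $G_i$.

Both circles pass through the distinct points $p_i$ and $p_{j_2}$. Thus $p_i$ is eventually the reflection of $p_{j_2}$ in the line of centers, and $p_i\to p_i^*$.

For the last claim, translate, rotate and scale $p$ so that $p_1=p_1^*$ and $p_2=p_2^*$, and take a constant sequence. ∎

### C. Convergence of the whole formation

We can now prove the main result.

**Theorem 1.** *Under Assumptions 1 and 2, there are $\varepsilon,\lambda>0$, depending only on the desired angularity, with the following property. Let $w$ be continuous with $\|w(t)\|\le\delta\exp(-\gamma t)$, where $\delta\ge0$ and $\gamma>0$. Suppose the controlled signed angles are defined at $t=0$ and*
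$$
\|e(0)\|+\frac{\delta}{\gamma\,l_{12}(0)}<\varepsilon.\tag{5}
$$
*Then the solution of (1) exists for all $t\ge0$, all inter-agent distances stay bounded away from zero, and $p(t)$ converges to a copy $p^\infty$ of $p^*$. Moreover, $e(t)$, $u(t)$ and $p(t)-p^\infty$ are $O(\exp(-\mu t))$ whenever $0<\mu<\min\{\gamma,\lambda/l_{12}(0)\}$.*

*Proof.* The control law is unchanged by translation and scaling, and it commutes with rotation. With $s=l_{12}(0)$, the function $p(st)/s$ therefore solves (1) with the disturbance $w(st)$, and this substitution preserves (5). So we may assume $p_1(0)=p_1^*$, $p_2(0)=p_2^*$ and $l_{12}(0)=1$.

Let $E$ have ones in its upper left $3\times3$ block and zeros elsewhere. Put $A(p)=H(p)+cE$, with $c$ from Lemma 1. By block triangularity and Lemmas 1 and 2, $A(p^*)$ is positive stable. Lyapunov's theorem [6, Theorem 4.6] then gives a symmetric $P\succ0$ with $PA(p^*)+A(p^*)^TP=I$. Write $|x|=(x^TPx)^{1/2}$.

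Choose a closed ball $\mathbb U$ of radius $r$ about $p^*$ on which the agents are distinct and all controlled angles lie in $(0,\pi)$. By continuity, after shrinking $r$ there are $\lambda,K>0$ such that, on $\mathbb U$ and for all vectors $x,y$,
$$
PA+A^TP\succeq2\lambda P,\qquad \|Zx\|\le K|x|,\qquad |By|\le K\|y\|.
$$
On $\mathbb U$ we have $Ee=0$, so $\dot e=-Ae+Bw$. As long as the solution stays in $\mathbb U$, it follows that
$$
\frac{d}{dt}|e|\le-\lambda|e|+K\|w\|,\qquad \|\dot p\|\le K|e|+\|w\|,\tag{6}
$$
where the derivative is taken from the right if $e=0$. Multiplying the first inequality by $\exp(\lambda t)$ and integrating gives
$$
|e(t)|\le|e(0)|\exp(-\lambda t)+K\delta\int_0^t\exp\big(-\lambda(t-\tau)-\gamma\tau\big)\,d\tau.\tag{7}
$$
The second inequality then bounds the length of the trajectory:
$$
\int_0^t\|\dot p\|\,d\tau\le\frac K\lambda|e(0)|+\Big(1+\frac{K^2}{\lambda}\Big)\frac\delta\gamma.\tag{8}
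$$

Choose $\varepsilon$ so small that (5) makes the right side of (8) less than $r/3$ and, by Lemma 3, gives $\|p(0)-p^*\|<r/3$. The solution then never reaches the boundary of $\mathbb U$. Since $\mathbb U$ is compact, the solution exists for all time and all distances stay bounded away from zero.

By (6) and (7), $e$, $u=-Ze$ and $\dot p$ are $O(\exp(-\mu t))$ for $0<\mu<\min\{\gamma,\lambda\}$. Hence $p(t)$ converges at this rate to some $p^\infty\in\mathbb U$ with $e(p^\infty)=0$. By Lemma 3, $p^\infty$ is a copy of $p^*$. Undoing the scaling gives the stated rate. ∎

**Remark 1 (the theorems of [1]).** With $w=0$, Theorem 1 gives [1, Theorem 7] for $N=3$ and [1, Theorem 8] for $N>3$. Condition (5) becomes $\|e(0)\|<\varepsilon$, so the hypothesis in [1] on the initial distances is not needed.

The statement of [1, Theorem 8] describes agents 1 to 3 as slow and exponentially convergent. Its proof uses this in the form
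$$
\|\dot p_k(t)\|\le\delta_0\exp(-\gamma t),\qquad |e_k(t)|\le\delta_0\exp(-\gamma t),\qquad k=1,2,3,
$$
with $\delta_0$ small. Theorem 1 covers every continuously differentiable motion of this kind, whatever controller produces it. Take $w_k=\dot p_k-u_k$ for $k\le3$ and $w_i=0$ for $i\ge4$. Since $\|u_k\|\le2|e_k|$, one may use $\delta=6\delta_0$.

Small speed without decay would not suffice. Let a triangle of the exact shape drift at a constant nonzero velocity, and let $N=4$. If $e\to0$, then $\dot p_4\to0$, while Lemma 3 makes $p_4-p_1$ converge. These two conclusions are incompatible.

**Remark 2 (the distance condition).** Assumption 2 enters only through Lemma 2. Under Assumption 1 alone, (4) gives $\det Z_i>0$ and
$$
\operatorname{tr}H_i=\Big(\frac1{d_1}+\frac1{d_2}\Big)\sin a+\Big(\frac1{d_2}+\frac1{d_3}\Big)\sin b>0,
$$
$$
\det G_i=\frac{\Delta_i}{d_1d_2d_3},\qquad \Delta_i:=d_3\sin a+d_1\sin b-d_2\sin(a+b).
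$$
So Theorem 1 still holds if Assumption 2 is weakened to $\Delta_i>0$ for all $i\ge4$. For a given agent, this is automatic when $a+b\ge\pi$.

If some $\Delta_i<0$, then $BZ$ has a negative eigenvalue at $p^*$. For $w=0$, the Jacobian of (1) at $p^*$ is $-ZB$, which then has a positive eigenvalue. Hence the equilibrium $p^*$ is unstable [6, Theorem 4.7]. We make no claim in the remaining case, where the smallest $\Delta_i$ is zero.

**Remark 3 (signed angles).** Assumption 1 places $j_1$ and $j_3$ on opposite sides of the line through $i$ and $j_2$. The computation in [1] also uses this, when it adds the two controlled angles to obtain the angle between the outer neighbors.

The condition cannot be dropped by reading the angles as unsigned. For example, take $p_4^*=0$ and neighbors $j_1,j_2,j_3$ at $(2,2\sqrt3)$, $(1,0)$, $(0,2)$. The distances $4,1,2$ satisfy Assumption 2. For the unsigned angles, however, $\det G_4=(2\sqrt3-7)/16<0$ and $\det Z_4=(3-\sqrt3)/2>0$. The equilibrium is unstable as in Remark 2.

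## IV. Conclusion

The local stabilization theorem of Chen, Cao and Li follows from two sign observations, a two-circle construction and one Lyapunov estimate. Under Assumption 1, the factorization behind the proof also shows that positivity of all $\Delta_i$ suffices for local exponential convergence, while one negative $\Delta_i$ causes instability. The argument concerns small initial angle errors and does not address global convergence.

## References

[1] L. Chen, M. Cao, and C. Li, "Angle rigidity and its usage to stabilize planar formations," arXiv:1908.01542, 2019.

[2] L. Chen, M. Cao, and C. Li, "Angle rigidity and its usage to stabilize multiagent formations in 2-D," *IEEE Transactions on Automatic Control*, vol. 66, pp. 3667–3681, 2021.

[3] M. Basiri, A. N. Bishop, and P. Jensfelt, "Distributed control of triangular formations with angle-only constraints," *Systems & Control Letters*, vol. 59, pp. 147–154, 2010.

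[4] R. Olfati-Saber and R. M. Murray, "Consensus problems in networks of agents with switching topology and time-delays," *IEEE Transactions on Automatic Control*, vol. 49, pp. 1520–1533, 2004.

[5] L. Theran, D. Zelazo, S. Dewar, and B. Schulze, "Formation control from the generic combinatorial viewpoint: edge dynamics and directed sensing," arXiv:2609.13423, 2026.

[6] H. K. Khalil, *Nonlinear Systems*, 3rd ed. Prentice Hall, 2002.
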